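# Causal Architecture of Point Processes with a Smooth Conveyor Belt in Both Directions of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewal process is predicted by one real number, which advances at unit speed and is reset by each event, and it is retrodicted by another. We determine which other stationary point processes share this architecture. We allow any smooth reset map and any smooth positive event rate, and exclude only forward reset maps that are diffeomorphisms of the whole real line. Under these assumptions, a process with such a predictor has such a retrodictor exactly when it is time reversible. This happens exactly when it is renewal or belongs to one of four explicit finite-parameter families. In those families, the joint law of the forward and reverse states defines a metric of constant curvature. All four families occur, as do all real values of the curvature. Irreversible examples show that neither the exclusion nor the restriction to one retrodictive coordinate can be dropped.

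## I. Introduction

Marzen and Crutchfield [1] picture the ε-machine of a continuous-time renewal process as a conveyor belt that carries the time since the last event. A second belt, carrying the time to the next event, retrodicts the process. This suggests two questions:

- Which other point processes have a conveyor belt in both directions of time?
- Can such a process have an arrow of time?

A belt in one direction is common. Let an event move the state from $x$ to some $J(x)$, in place of $0$. One obtains virtual-age repair models [2], exponential Hawkes processes [3], and self-correcting processes [4]. The class has two free functions: the reset map and the event rate.

A simple predictor need not come with a simple retrodictor, as is known in discrete time [5, 6]. In continuous time, Refs. [1, 7] study belts that are fully reset. Löpker and Palmowski [8] reverse the state of a piecewise deterministic Markov process, but that state generally cannot be read from future events, so it is not a retrodictor. Time reversal has also been studied within particular classes, including Hawkes and cluster processes [9, 10] and Markovian arrival processes [11]. We know of no earlier work that asks for all processes with a belt in both directions.

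Our main result is that the second belt makes the process rigid. Assume that the belts are smooth, their rates are positive, and the forward reset map is not a diffeomorphism of $\mathbb R$. Then the process is reversible. Unless it is renewal, the two free functions reduce to the few parameters in Table I.

Two special cases of the table are familiar: Kac's exponential pair interaction [12] and the likelihood of a two-state Markovian arrival process. The metric we use is Kim and McCann's [13], applied to the logarithm of a joint density. Functional equations of the type we meet are classical in web geometry [14]. We solve ours directly.

Section II fixes notation. Section III finds the joint law of the two belts, and Sec. IV shows that its curvature is constant. Section V proves the classification. Section VI constructs examples and shows where the conclusion fails.

## II. Background and Notation

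Throughout, $N$ is a stationary simple point process on $\mathbb R$ with mean rate $0<\mu<\infty$. Its *reversal* is its image under $t\mapsto-t$, and $N$ is *reversible* if the two have the same law. Stationary renewal processes are reversible. "Smooth" means $C^\infty$.

We write $\Pr^0$ for the Palm law, which has an event at time $0$, and $\tau$ for the time to the next event. We use three standard facts [15]:

- $\Pr^0$ is invariant under moving the origin to the next event.
- A jointly stationary $f_t\ge0$ satisfies $\mathbb E f_0=\mu\,\mathbb E^0\int_0^\tau f_t\,dt$.
- Under $\Pr^0$, the strict past has its stationary law weighted by the conditional intensity divided by $\mu$.

### A. Causal architecture

A function of the past is *prescient* if it determines the conditional law of the future. The *causal state* is the minimal prescient statistic. With its dynamic, it forms the *ε-machine* [16]. The reverse-time objects are those of the reversal. The *excess entropy* $\mathbf E$ is the mutual information between past and future. It equals the mutual information between forward and reverse prescient statistics [5].

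### B. Belt machines

**Definition 1.** A *belt machine* consists of an open interval $I$ unbounded above, a smooth rate $\lambda:I\to(0,\infty)$, and a smooth reset map $J:I\to I$. Its state $X_t$ increases at unit speed. Events occur with conditional intensity $\lambda(X_{t-})$, and an event sends $x$ to $Jx$. We call $N$ a *belt process* if it is the output of a stationary run in which $X_t$ is a fixed function of the past of $N$ seen from $t$.

The state is prescient, but we do not assume it is minimal. Let $P_x$ be the law of the run started at $x$. Define the survival function and the *event weight* by

$$\Phi(x)=\exp\Big(-\int^x\lambda\Big),\qquad w(x)=\frac{\lambda(x)\Phi(x)}{\Phi(Jx)},$$

so that

$$-\Phi'(x)=w(x)\,\Phi(Jx).\tag{1}$$

When $J\equiv0$, the weight $w$ is the interevent density.

**Lemma 1.** *Consider a stationary run with finite mean rate.*

*(a) The state has density $\rho=q\Phi$, where $q$ is nondecreasing, left continuous, and positive exactly on an interval $B=(a,\infty)$ with $a\ge-\infty$. Moreover, $\inf J(B)=a$.*

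*(b) If $0\le H<\infty$ and $\mathbb E[H(X_t)\mid X_0]\le H(X_0)$ for all $t>0$, then $H$ is almost everywhere constant on $B$. The run is ergodic.*

*(c) A belt process is renewal if and only if $J$ or $\lambda$ is constant on $B$.*

**Proof.** (a) Let $\pi$ be the Palm law of the state just after an event. The second Palm fact gives $\rho=q\Phi$ with

$$q(x)=\mu\int_{x'<x}\frac{\pi(dx')}{\Phi(x')}.$$

So $a=\inf\operatorname{supp}\pi$. By the third fact, the state $\xi$ just before an event has density $\lambda\rho/\mu$. Since $\pi$ is the law of $J\xi$, we get $\inf J(B)=a$.

(b) Apply Jensen's inequality to the bounded, increasing, strictly concave function $h\mapsto h/(1+h)$. Stationarity forces equality, so $H(X_t)=H(X_0)$ almost surely. Silence on $(0,t]$ has positive probability from every state. Hence $H(x+t)=H(x)$ for almost all $(x,t)$.

For an invariant event $A$, take $H(x)=P_x(A)$. The martingale $H(X_t)$ converges to the indicator of $A$, which is therefore constant.

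(c) Sufficiency is clear. Conversely, renewal requires that $\lambda(Jx+t)$ not depend on $x$. If $J$ is not constant, $J(B)$ is a nondegenerate interval with infimum $a$. Then $\lambda$ is constant on every translate $J(B)+t$ with $t>0$, and so on $B$. ∎

**Definition 2.** The machine is *invertible* if $B=\mathbb R$ and $J$ is a diffeomorphism of $\mathbb R$ onto itself.

A belt with a left end, as in Ref. [1], is never invertible. Neither is one whose reset map is bounded above.

## III. Bidirectional Machines

In Secs. III and IV, both $N$ and its reversal are belt processes. Tildes mark the reverse machine. Its state $Y_t$ is a function of the future and decreases at unit speed as $t$ increases. Thus $X_t+Y_t$ is constant between events.

Put $Q=B\times\tilde B$ and $\Sigma=(a+\tilde a,\infty)$. Let $x$ be the forward state just before an event, and $y$ the reverse state just after it. The values of $X+Y$ after and before the event are

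$$u=Jx+y,\qquad v=x+\tilde Jy.$$

Both map $Q$ into $\Sigma$.

For a renewal process with interevent density $\phi$, the two states have joint density $\mu\phi(x+y)$ [1]. The dependence on the sum persists in general. We cannot yet assume that there is a density.

**Lemma 2.** *There is a locally finite measure $k$ on $\Sigma$ with the following properties.*

*(a) The law of $(X_0,Y_0)$ is $q(x)\tilde q(y)\,dx\,k(ds)$, where $s=x+y$.*

*(b) As measures on $Q$, written in the coordinates $(x,u)$ and $(y,v)$ respectively,*

$$w(x)\,dx\,k(du)=\tilde w(y)\,dy\,k(dv).\tag{2}$$

*(c) Under $\Pr^0$, the variables $u$ and $v$ have the same law. This law has the same null sets as $k$.*

**Proof.** Let $M(x,dy)$ be the law of $Y_0$ under $P_x$. Divide the law of $(X_0,Y_0)$ by $q\tilde q$ to get the locally finite measure

$$\Lambda(dx,dy)=dx\,\Phi(x)M(x,dy)/\tilde q(y).$$

Take $g\in C_c^\infty(Q)$ and $t>0$. Conditioning on the past gives

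$$\mathbb E\Big[\frac{g(X_0,Y_t)}{q(X_0)\tilde q(Y_t)};\ \text{no event in }(0,t]\Big]=\int g(x-t,y)\,d\Lambda .$$

Conditioning on the future shows that the same expectation equals $\int g(x,y-t)\,d\Lambda$. Differentiating at $t=0$ gives $(\partial_x-\partial_y)\Lambda=0$ as a distribution. The sections of $Q$ at fixed $s$ are intervals, so $\Lambda=dx\,k(ds)$. This proves (a).

In particular, with $\tilde q=0$ off $\tilde B$, almost every $x\in B$ satisfies

$$\Phi(x)\int g(y)\,M(x,dy)=\int g(s-x)\,\tilde q(s-x)\,k(ds)\quad\text{for all }g\ge0.\tag{3}$$

Under $\Pr^0$, put $\xi=X_{0-}$ and $\eta=Y_{0+}$. For $g\geq0$,

$$\mu\,\mathbb E^0[g(\xi,\eta);\tau>t]=\int dx\,\lambda(x)\rho(x)\frac{\Phi(Jx+t)}{\Phi(Jx)}\int g(x,y+t)\,M(Jx+t,dy).$$

By Fubini's theorem, Eq. (3) applies at $Jx+t$ for almost all $(x,t)$. So, for almost every $t$, the right side is

$$\int dx\,q(x)w(x)\int g(x,u-Jx)\,\tilde q(u-Jx-t)\,k(du).$$

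Let $t\downarrow0$ along such values. By monotone convergence, $(\xi,\eta)$ has law $\mu^{-1}q(x)\tilde q(y)w(x)\,dx\,k(du)$. The reverse machine gives $\mu^{-1}q(x)\tilde q(y)\tilde w(y)\,dy\,k(dv)$ for the same law. This proves (b).

The value of $u$ at one event is the value of $v$ at the next, so their laws agree. The density of $u$ with respect to $k$ is $\mu^{-1}\int q(x)w(x)\tilde q(u-Jx)\,dx$. It is positive because $\inf J(B)=a<u-\tilde a$. ∎

## IV. Curvature of Bidirectional Machines

Where $k$ has a smooth positive density, we denote the density by $k$ too and put

$$G=(\log k)'',\qquad \kappa=\frac{(\log|G|)''}{G}\quad(\text{where }G\neq0).$$

If there is such a density near both $u$ and $v$, then Eq. (2) reads

$$w(x)\,k(u)=\tilde w(y)\,k(v).\tag{4}$$

Applying $\partial_x\partial_y\log$ removes the weights:

$$J'(x)\,G(u)=\tilde J'(y)\,G(v).\tag{5}$$

Where these two sides are nonzero, apply $\partial_x\partial_y\log|\cdot|$ again and divide by Eq. (5):

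$$\kappa(u)=\kappa(v).\tag{6}$$

Geometrically, Eq. (5) says that an event preserves the Lorentzian metric $G(x+y)\,dx\,dy$. Up to a constant factor, $\kappa$ is the curvature of this metric. Wherever $u$ and $v$ vary independently, Eq. (6) makes it constant. The difficulty is the set where they do not, since $k$ could be singular there.

**Definition 3.** A point of $\Sigma$ is *regular* if, on some neighborhood of it, one of the following holds:

1. $k=0$.
2. $k$ has a smooth positive density with $G\equiv0$.
3. $k$ has a smooth positive density with $G$ nowhere zero and $\kappa$ constant.

**Lemma 3.** *Let $(x_0,y_0)\in Q$, with corresponding values $u_0$ and $v_0$.*

*(a) If $J'(x_0)\ne0$ and $J'(x_0)\tilde J'(y_0)\ne1$, then $u_0$ is regular.*

*(b) If $J'(x_0)\tilde J'(y_0)\ne0$, then $u_0$ is regular if and only if $v_0$ is.*

**Proof.** (a) Locally, $(u,v)$ are coordinates. Both $dv/dx$ at fixed $u$ and $du/dy$ at fixed $v$ equal $1-J'\tilde J'$. On a small rectangle, Eq. (2) therefore becomes

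$$k(du)\,dv=R(u,v)\,du\,k(dv),$$

where $R=\tilde w/w$ is smooth and positive. Integrating out $v$ shows that $k$ has a smooth density near $u_0$, either positive or identically zero. Integrating out $u$ gives the same alternative near $v_0$. In the zero case we are done, so assume positivity.

If $G(u_0)\neq0$, then Eq. (6) holds near $(u_0,v_0)$, and $\kappa$ is constant near $u_0$.

If $G(u_0)=0$, then Eq. (5) gives $\tilde J'(y_0)=0$ or $G(v_0)=0$. In the first case, vary $x$ at fixed $y=y_0$. In the second, vary $u$ at fixed $v=v_0$. Either way, Eq. (5) gives $G\equiv0$ near $u_0$.

(b) Suppose $v_0$ is regular. The right side of Eq. (2) is then locally zero or has a smooth positive density. So the same is true of $k$ near $u_0$. Equations (5) and (6) transfer the remaining conditions. The converse is symmetric. ∎

An irregular point turns out to produce a curve along which $J$ and $\tilde J$ undo each other. Stationarity allows this only for invertible machines.

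**Lemma 4.** *Suppose $N$ is not renewal and its forward machine is not invertible. Then $k$ has a smooth positive density on $\Sigma$, the functions $G$, $J'$, and $\tilde J'$ have no zeros, and $\kappa$ is constant.*

**Proof.** By Lemma 1(c), neither $J$ nor $\tilde J$ is constant. Suppose that $u_0\in\Sigma$ is irregular. The level set $\Gamma=\{u=u_0\}\subset Q$ is the graph of $y=u_0-Jx$ over the nonempty open set

$$D=\{x\in B:\ Jx<u_0-\tilde a\}.$$

*Step 1: $v$ is locally constant on $\Gamma$.* By Lemma 3(a), the continuous function $J'(x)\tilde J'(u_0-Jx)$ on $D$ equals $1$ wherever $J'\neq0$. It equals $0$ elsewhere, so it is constant on each component of $D$.

If it were $0$ on a component, $J$ would be constant there. That component would then be closed in $B$, hence equal to $B$, which is excluded. So $J'\tilde J'=1$ on $\Gamma$, and $dv/dx=0$ along $\Gamma$.

*Step 2: $\Gamma$ is connected, so $v$ takes a single value $v_0$ on it. If $\tilde a>-\infty$, then $J'>0$ on $D$ and $v_0>u_0$.* When $\tilde a=-\infty$, we have $D=B$.

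Let $\tilde a>-\infty$, and take a component of $D$ on which $v=v_0$. On it, $x=v_0-\tilde Jy\le v_0-\tilde a$. So it has a right endpoint $b\le v_0-\tilde a$, at which $Jb=u_0-\tilde a$. Being strictly monotone on the component, $J$ must increase there. The left endpoint cannot lie in $B$, since $J$ would equal $u_0-\tilde a$ there as well. Thus the component is $(a,b)$, and it is the only one.

Stationarity now gives

$${\Pr}^0(J\xi<Jb)={\Pr}^0(\xi<b)={\Pr}^0(J\xi+\tau<b)<{\Pr}^0(J\xi<b).$$

The inequality is strict because arbitrarily long silences have positive probability from every state. Hence $u_0-\tilde a=Jb<b\le v_0-\tilde a$.

*Step 3: $\Gamma=\{v=v_0\}$.* By Lemma 3(b), $v_0$ is irregular. Steps 1 and 2, with the machines exchanged, show that $u$ is constant on $\{v=v_0\}$. That set contains $\Gamma$, so it equals $\Gamma$.

*Step 4: $a=\tilde a=-\infty$.* Suppose $\tilde a>-\infty$. The sets $\{u<u_0\}$ and $\{u>u_0\}$ are connected, and $v-v_0$ has no zero on them. On $\Gamma$, both $u$ and $v$ increase with $y$, because $\tilde J'=1/J'>0$. So $u-u_0$ and $v-v_0$ have the same sign throughout $Q$.

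By Lemma 2(c), $\Pr^0(u<u_0)=\Pr^0(u<v_0)$, and therefore $k[u_0,v_0)=0$. Repeating the argument with $v_0$ in place of $u_0$ gives $k[v_0,v_1)=0$ for some $v_1>v_0$. Then $k$ vanishes near $v_0$, contradicting its irregularity. Thus $\tilde a=-\infty$. By symmetry, $a=-\infty$.

*Step 5.* Now $\Gamma$ is a graph over all $x\in\mathbb R$ and, by Step 3, over all $y\in\mathbb R$. So $J$ is onto, and $J'\ne0$ by Step 1. The machine is invertible, contrary to hypothesis.

Every point is therefore regular. The three types in Definition 3 define disjoint open sets, so one of them is all of $\Sigma$. It is not the first, since $k\neq0$. It is not the second, since Eq. (3) with $g=1$ would make $\Phi$ exponential and $\lambda$ constant. So it is the third.

Finally, by Eq. (5), one zero of $J'$ would force $\tilde J'\equiv0$, and conversely. ∎

## V. Classification

In each row of Table I, the *kernel* and the event weight are

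$$k(s)\propto e^{-\gamma s}k_0(s),\qquad w(x)=C\,e^{\gamma(Jx-x)}\,W,$$

with $C>0$ and $\gamma\in\mathbb R$.

| Family | $\kappa$ | $k_0(s)$ | Reset map | $W$ |
|---|---|---|---|---|
| Exponential ($\theta\ne0$) | $0$ | $\exp(\beta e^{-\theta s})$ | $z\mapsto cz+d$ | $e^{\beta dz}$ |
| Gaussian | $0$ | $\exp(\beta s^2/2)$ | $x\mapsto cx+d$ | $e^{\beta[(x+d)^2-(cx+d)^2]/2}$ |
| Hyperbolic ($\theta>0$) | $-2/\nu$ | $(1+\beta e^{-\theta s})^\nu$ | $z\mapsto\dfrac{cz+d}{\beta dz+m}$ | $(\beta dz+m)^\nu$ |
| Parabolic | $-2/\nu$ | $s^\nu$ | $x\mapsto\dfrac{cx+d}{mx+c}$ | $(mx+c)^\nu$ |

**Table I.** Here $z=e^{-\theta x}$. The parameters are real, with $\beta,\nu\neq0$, and the reset map is nonconstant. Every quantity raised to the power $\nu$ must be positive for $x\in B$ and $s\in B+B$.

Substitution shows that every row satisfies

$$w(x)\,k(Jx+y)=w(y)\,k(x+Jy),\qquad x,y\in B.\tag{7}$$

**Theorem 1.** *For a belt process whose machine is not invertible, the following are equivalent.*

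1. *Its reversal is a belt process.*
2. *It is reversible.*
3. *It is renewal or, after a translation of the state, $J$ and $w$ agree on $B$ with a row of Table I.*

That 2 implies 1 is immediate. The next three subsections prove the remaining implications.

### A. Two belts force reversibility

**Proof that 1 implies 2.** We may assume $N$ is not renewal, so Lemma 4 applies. Since $u$ and $v$ have the same Palm law, $u-v$ cannot have one strict sign on $Q$. It therefore vanishes at some $(x_0,y_0)$. Translate the reverse state so that $y_0=x_0$. Then $\tilde Jx_0=Jx_0$.

Set $y=x$ in Eq. (5). On $B\cap\tilde B$, both $\psi=\tilde J$ and $\psi=J$ solve

$$\psi'(x)=\frac{J'(x)\,G(x+Jx)}{G(x+\psi(x))}.$$

Uniqueness for ordinary differential equations gives $\tilde J=J$ there. Equation (4) then gives $\tilde w=w$.

The situation is now symmetric, so assume $B\subset\tilde B$. Note that $J(B)\subset B$, because $J(B)$ is open. By Eq. (1), $H=\tilde\Phi/\Phi$ satisfies

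$$H'+\lambda\,(H\circ J-H)=0\quad\text{on }B.$$

So $H(X_t)$ is a positive local martingale, hence a supermartingale given $X_0$. By Lemma 1(b), $H$ is constant, and $\tilde\lambda=\lambda$ on $B$.

The two machines thus agree on $B$, and $\rho$ is absolutely continuous with respect to $\tilde\rho$. So the law of $N$ on $(0,\infty)$ is absolutely continuous with respect to that of its reversal. Both are stationary and ergodic, so they coincide. ∎

### B. Solutions of constant curvature

**Proof that 2 implies 3.** Assume $N$ is not renewal, and use the forward machine as the reverse machine. Lemma 4 gives Eq. (7), with $(\log|G|)''=\kappa G$. Equation (7) determines $w$ from $k$ and $J$ up to a constant factor. It therefore suffices to find $k$ and $J$.

When a parameter $\theta$ is present, write $z=e^{-\theta x}$, $\tilde z=e^{-\theta y}$, and $j(z)=e^{-\theta Jx}$.

If $\kappa=0$, then $G\propto e^{-\theta s}$. For $\theta\ne0$, this is the exponential kernel, and Eq. (5) says $j'(z)=j'(\tilde z)$. For $\theta=0$, it is the Gaussian kernel, and Eq. (5) says $J'(x)=J'(y)$. These give the first two rows.

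If $\kappa\neq0$, put $f=|G|^{-1/2}$ and $\nu=-2/\kappa$. Then $G=\nu(\log f)''$, so $k$ is $f^\nu$ times an exponential. Also,

$$ff''-f'^2=\operatorname{sgn}(G)/\nu\ne0.$$

Differentiating shows that $f''/f$ is constant. This constant is nonnegative, since $f>0$ on a half-line.

If $f''/f=\theta^2/4$ with $\theta>0$, then $f\propto e^{\theta s/2}(1+\beta e^{-\theta s})$ with $\beta\ne0$. This is the hyperbolic kernel. With $r=|j'|^{-1/2}$, Eq. (5) becomes

$$r(z)\big(1+\beta j(z)\tilde z\big)=r(\tilde z)\big(1+\beta j(\tilde z)z\big).$$

The common value is symmetric and affine in each variable. Write it as $m+\beta d(z+\tilde z)+\beta cz\tilde z$. Then $r=\beta dz+m$ and $rj=cz+d$.

If $f''=0$, translate the state so that $f\propto s$. This is the parabolic kernel. With $r=|J'|^{-1/2}$, Eq. (5) says that $r(x)(Jx+y)$ is symmetric. So it equals $d+c(x+y)+mxy$, which gives the last row. ∎

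### C. Every entry of the table is reversible

**Proof that 3 implies 2.** Take a row of Table I. Let $\omega$ be a pattern of events $t_1<\dots<t_n$ in $(0,T)$, and let $\bar\omega$ be its mirror image. Write $x\omega$ for the state reached from $x$ after reading $\omega$, and $x_i$ for the state just before event $i$. The likelihood of $\omega$ is

$$p(\omega\mid x)=\frac{\Phi(x\omega)}{\Phi(x)}\prod_{i=1}^n w(x_i).\tag{8}$$

Put $K(x,y)=k(x+y)/[\Phi(x)\Phi(y)]$. Applying Eq. (7) once for each event gives

$$\frac{p(\omega\mid x)}{p(\bar\omega\mid y)}=\frac{K(x,y\bar\omega)}{K(x\omega,y)}.\tag{9}$$

Let $\omega$ be the restriction of $N$ to $(0,T)$. We claim that, for each $y$, the state $y\bar\omega$ almost surely stays in a random compact subset of $B$ for all $T>t_2$. It is always at least $a+t_1$, so we need only show that it is bounded. Since $J'$ has no zeros, there are three cases.

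*$J$ is decreasing.* If $a$ is finite, then $y\bar\omega\le J(a+t_2-t_1)+t_1$. If $a=-\infty$, noninvertibility gives $b=\sup J<\infty$, and $J(b+t_2-t_1)\le y\bar\omega\le b+t_1$.

*$J$ is increasing with bounded range.* The claim is immediate.

*$J$ is increasing with unbounded range.* Then $J$ fixes an infinite end of $B$. In the last two rows this forces $J'\equiv1$. In the first two, $J'-1$ has constant sign.

We cannot have $J'\ge1$. For $a=-\infty$, the machine would be invertible. For finite $a$, the identity $\inf J(B)=a$ would give $Jx\ge x$, contradicting stationarity. So $\Delta(x)=Jx-x$ is strictly decreasing.

Between successive events the pre-event state changes by $\Delta(\xi)+\tau$, and $\mathbb E^0\tau=1/\mu$. By stationarity and the ergodic theorem, $\Delta+1/\mu$ cannot have one strict sign on $B$. Hence there are $x_\pm\in B$ and $\varepsilon>0$ such that, on $B$,

$$\min\{Jx_-,\ x-\mu^{-1}+\varepsilon\}\le Jx\le\max\{Jx_+,\ x-\mu^{-1}-\varepsilon\}.$$

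Iterating the upper bound, with $t_{n+1}=T$, gives

$$y\bar\omega\le\max\{Jx_+,y\}+\max_{1\le i\le n+1}\big[t_i-(i-1)(\mu^{-1}+\varepsilon)\big].$$

This is bounded in $T$, because $t_i/i\to1/\mu$. The lower bound follows in the same way, and the claim is proved.

Now compare two laws of $(x,\omega,y)$:

$$\mathbb P_T=\rho(x)\,p(\omega\mid x)\,\rho(y),\qquad \mathbb P'_T=\rho(x)\,p(\bar\omega\mid y)\,\rho(y).$$

Their $\omega$-marginals are those of $N$ and its reversal. Their likelihood ratio $R_T$ is Eq. (9). It is tight under $\mathbb P_T$ as $T\to\infty$, by the claim and because $x\omega$ has density $\rho$. For any events $A_T$ and any $L>0$,

$$\mathbb P_T(A_T)\le\mathbb P_T(R_T>L)+L\,\mathbb P_T'(A_T).$$

So $\mathbb P'_T(A_T)\to0$ implies $\mathbb P_T(A_T)\to0$. Under each law, the time average of a bounded local observable converges in probability to its mean. The two means must therefore agree, and $N$ is reversible. ∎

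### D. Causal and informational architecture

**Corollary 1.** *A belt process whose machine is noninvertible and appears in Table I is not renewal. Its belt is its ε-machine in both directions, and $\kappa$ depends only on the law of the process. With the row's kernel suitably normalized, the two causal states have joint density $q(x)q(y)k(x+y)$, and*

$$\mathbf E=\iint q(x)q(y)\,k(x+y)\log\frac{k(x+y)}{\Phi(x)\Phi(y)}\,dx\,dy.\tag{10}$$

**Proof.** By Lemma 1(a), stationarity, and noninvertibility, $J$ is neither a translation nor a reflection. So $(u,v)$ are local coordinates somewhere. The ratio of two positive analytic solutions $k$ of Eq. (7) takes equal values at $u$ and $v$. It is therefore constant on an interval, and hence everywhere.

If $\lambda$ were constant, $e^{-\lambda s}$ would be a solution not proportional to the row's kernel. So the process is not renewal. By Sec. V B, the kernel of Lemma 2 is then a positive analytic solution, and it must be the row's. This gives the joint density and Eq. (10).

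Given $X_0=x$, the density of $Y_0$ is proportional to $q(y)k(x+y)$. These laws are distinct for distinct $x$, because $(\log k)'$ is strictly monotone. So $X_0$ is the causal state.

Any other belt state $X'$ is prescient, so $X=\psi(X')$ for some $\psi$. Silence gives $\psi(x+t)=\psi(x)+t$ for almost all $(x,t)$. Thus $\psi$ is a translation, which leaves $\kappa$ unchanged. ∎

**Remark.** In the exponential family, the product in Eq. (8) couples events $i<l$ through the factor $\exp(\beta d^2c^{\,l-i-1}e^{-\theta(t_l-t_i)})$. For $c=1$ and $\theta>0$, this is Kac's interaction. In the hyperbolic family, $\prod_i W(x_i)$ is the $\nu$th power of an entry of a product of $2\times2$ matrices applied to $(1,z)$. For $\nu=1$, this has the form of a two-state hidden Markov likelihood.

## VI. Examples and Counterexamples

Theorem 1 starts from a stationary process. To show that the table is populated, we construct such processes from $J$ and $w$.

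**Lemma 5.** *Let $J:[0,\infty)\to(0,\infty)$ be smooth with $\sup|J'|<1$. Let $w_0$ be smooth and positive on $[0,\infty)$, with $\int_0^\infty xw_0(x)\,dx<\infty$. For some $C>0$, there is a belt process on $I=(0,\infty)$ with reset map $J$, event weight $Cw_0$, and bounded $q$.*

**Proof.** The operator

$$\mathcal Lf(x)=\int_x^\infty w_0(x')f(Jx')\,dx'$$

on $C_0[0,\infty)$ is positive, and it is compact by the Arzelà–Ascoli theorem. Choose $b$ with $Jb<b$, and let $f(x)=\max\{b-x,0\}$. Then $\mathcal Lf>0$ on $[0,b]$, so $\mathcal Lf\ge\varepsilon f$ for some $\varepsilon>0$. The spectral radius, which we call $1/C$, is therefore positive.

The Krein–Rutman theorem [17] states that such an operator and its adjoint have nonzero nonnegative eigenvectors at the spectral radius. Call them $\Phi$, a nonincreasing function, and $\varpi$, a finite measure.

Suppose $\Phi$ had a first zero $b_0$. Then $Jb_0\ge b_0$, so $Jx\ge x$ for $x\le b_0$. Hence $\Phi(x)\le C\int_x^{b_0}w_0\Phi$ there, and Gronwall's inequality gives $\Phi\equiv0$. Thus $\Phi>0$. It satisfies Eq. (1) with $w=Cw_0$, so it is smooth and $\lambda=-\Phi'/\Phi$ is positive.

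The post-event states form a Markov chain with transition operator $f\mapsto C\mathcal L(\Phi f)/\Phi$. It has the invariant law $\pi\propto\Phi\varpi$. The mean interevent time is finite because $\int_0^\infty\Phi<\infty$. Palm inversion gives a stationary run with $q(x)\propto\varpi[0,x)$. Each event contracts distances by the factor $\sup|J'|$, so the state is a function of the past. ∎

**Theorem 2.** *Each row of Table I contains reversible, nonrenewal belt processes with finite excess entropy. Every real $\kappa$ occurs among them.*

**Proof.** Take $\gamma=1$ and the following parameters.

- Exponential: $\theta=1$, $c=d=1/3$, and any $\beta\neq0$.
- Gaussian: $c=1/2$, $d=1$, and any $\beta<0$.
- Hyperbolic: $\theta=\beta=c=d=1$, $m=3$, and any $\nu\neq0$.
- Parabolic: $c=d=2$, $m=1$, and any $\nu\neq0$.

In each case, $\inf J>0$ and $|J'|\le1/2$ on $[0,\infty)$, and the weight decays at least exponentially. So Lemma 5, Theorem 1, and Corollary 1 apply.

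In Eq. (10), $q$ is bounded, $k$ decays at least exponentially, and $|\log k(s)|=O(1+s^2)$ on $\Sigma$. Since $\Phi(x)=\int k(x+y)q(y)\,dy$, also $|\log\Phi(x)|=O(1+x^2)$. So $\mathbf E<\infty$. ∎

### A. Standard models without a reverse belt

Theorem 1 tests for a reverse belt using only the forward machine. Suppose the reset map is $z\mapsto cz+d$, with $z=e^{-\theta x}$ and $\theta,c,d>0$. As $x\to\infty$, $J$ has a finite limit and $J'\sim(c/d)e^{-\theta x}$.

In Table I, this behavior occurs only in the exponential and hyperbolic rows with the same $\theta$. A hyperbolic map with $j(0)\neq0$ is not affine. So, including the Poisson case, a reverse belt requires

$$\log w\in\operatorname{span}\{1,\ z,\ Jx-x\}.\tag{11}$$

The stationary linear Hawkes process with exponential kernel has $c=1$ and $\lambda=\lambda_0+z$, with $\lambda_0>0$. Its weight is proportional to $(\lambda_0+z)e^{\lambda_0(Jx-x)}$, which violates Eq. (11). So no belt machine, whatever its rate and reset map, retrodicts it.

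Kijima's second repair model has $Jx=cx$ on $B=(0,\infty)$, with $0<c<1$. Only the Gaussian row has such a slope. So, unless $\lambda$ is constant, a reverse belt requires $\log w$ to be a quadratic polynomial. A Weibull rate $\lambda\propto x^{\alpha-1}$ with $\alpha>0$ and $\alpha\ne1$ fails this test at $x=0$.

### B. A second retrodictive coordinate permits irreversibility

Apply Lemma 5 with $z=e^{-x}$, reset map $z\mapsto(z+1)/3$, and $w_0=e^{Jx-x+z^2}$. Equation (11) fails, so the process is irreversible. We show that two numbers retrodict it.

For a given future, the value of $z$ just before its $i$th event is $A_iz+D_i$. Here $z$ is the initial value, $A_i=3^{1-i}e^{-t_i}$, and $0\le D_i\le1$. Put

$$Y^{(1)}=2\sum_iA_iD_i,\qquad Y^{(2)}=\sum_iA_i^2.$$

Both $w$ and $\Phi$ are comparable to $e^{-x}$, and $J$ is bounded. So $\lambda$ is bounded, and $h=e^x\Phi$ has a Lipschitz logarithm. Also, $|x\omega-x'\omega|\le2^{-n}|x-x'|$. The likelihood ratios from Eq. (8) therefore converge boundedly as $T\to\infty$, giving

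$$\frac{dP_x}{dP_{x'}}=\frac{h(x')}{h(x)}\exp\big[Y^{(1)}(z-z')+Y^{(2)}(z^2-z'^2)\big]$$

for the laws of the future events. By Bayes' rule, $(Y^{(1)},Y^{(2)})$ determines the conditional law of the past.

This pair has smooth updates. Prepending a silence of length $t$ multiplies its entries by $e^{-t}$ and $e^{-2t}$. Prepending an event sends it to $\big(Y^{(1)}/3+2Y^{(2)}/9,\ 1+Y^{(2)}/9\big)$.

### C. Invertible machines permit irreversibility

We use a self-correcting process [4]. Let $f$ be the probability density proportional to $1/(e^{-x}+e^{2x})$. On $I=\mathbb R$, set

$$Jx=x-1,\qquad\rho(x)=\int_x^{x+1}f,\qquad\lambda=f/\rho.$$

The rate is bounded, and $\rho'(x)=(\lambda\rho)(x+1)-(\lambda\rho)(x)$. So $\rho$ is stationary. By Lemma 1(b) and the ergodic theorem,

$$X_0-\mathbb EX_0=\lim_{T\to\infty}\frac1T\int_0^T\big(t-N(-t,0]\big)\,dt=-\lim_{T\to\infty}\frac1T\int_0^T\big(t-N(0,t]\big)\,dt.$$

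Thus $X_0$ is a function of the past, and also a function of the future.

The reversed state process is Markov, with jump rate equal to the incoming probability flux divided by the stationary density [8]. Here that rate is $f(x+1)/\rho(x)$. So $Y=-X$ is a belt state for the reversal.

If $N$ were reversible, the two limits above would make $X_0-\mathbb EX_0$ symmetric. But the tails of $\rho$ decay at different rates. Theorem 1 therefore fails for this invertible machine.

## VII. Conclusions

Renewal processes have one belt in each direction, and they are reversible. For smooth, noninvertible belt machines with positive rates, these two properties are equivalent. Among such processes, only the renewal ones retain a free function. Once an event keeps any trace of the previous state, the dependence between past and future must have constant curvature, and finitely many parameters remain.

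We have not classified the invertible machines, nor determined the full range of parameters in Table I that admit a stationary run. Vanishing rates, nonsmooth reset maps, and several event types also lie outside the theorem. The last case is the natural next step toward hidden semi-Markov processes, where an event of one type could reset the belt fully while another moves it.
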